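# Shared Road Shortcuts of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

*Many origins and destinations under a changing edge-cost floor*

## 1. One summary for many routes

Suppose that each query to a road network names an origin, a destination, and a minimum charge per edge. Landers [1] summarizes one chain for all such floors, and certifies a route by adding the errors of its chains. That scheme keeps at least one group per chain, so it saves almost nothing on a grid. We ask how small a summary of the whole network can be, if it may take any form.

Let $G$ be a connected undirected graph with at most $m$ edges and costs $w(e)\ge 0$. At a floor $k\in[0,U]$, a path $P$ has charge

$$C(P,k)=\sum_{e\in P}\max\{w(e),k\},$$

and $d_{st}(k)$ is the least charge of an $s$–$t$ path. There are $\sigma$ origins and $\tau$ destinations, and the two sets may overlap. For a tolerance $\varepsilon$, we assume throughout that

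$$1\le\sigma\le\tau\le m/20,\qquad 0<\varepsilon\le U/10,\qquad\text{and put}\qquad Q=mU/\varepsilon .$$

An *$\varepsilon$-summary* is a bit string of fixed length from which a decoder returns $d_{st}(k)$ within additive error $\varepsilon$, for every origin $s$, destination $t$ and floor $k\in[0,U]$. The decoder knows the parameters above and has unlimited time, but it cannot see $G$.

We show that, for costs in $[0,U]$, the best worst-case size is

$$\min\{m,\ \tau\sqrt{\sigma Q}\}\ \text{bits},$$

up to a factor $O(\log^3 Q)$. The same answer holds for planar networks with polynomially bounded costs. For all pairs among $\tau\ge2$ terminals, the second term is $\tau^{3/2}\sqrt Q$. A table with one piecewise linear function per pair can need order $\tau^2\sqrt Q$ pieces. Sharing between pairs therefore improves the worst case by about $\sqrt\tau$, and nothing improves it further until it becomes cheaper to store $G$. For $\varepsilon=U/10$, that happens near $\tau=m^{1/3}$.

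From now on we scale so that $U=1$.

**Shortcuts with two groups.** Fix a path $P$ and an interval $I=[\alpha,\beta]\subseteq[0,1]$ with $\alpha<\beta$. Let $Ak+B$ be the chord of the convex function $C(P,\cdot)$ over $I$. Since $C(P,k)$ is nondecreasing and $C(P,k)/k$ is nonincreasing, both $A$ and $B$ are nonnegative. The *shortcut* $(P,I)$ joins the ends of $P$ and has charge

$$\widehat C(P,I,k)=A\max(\alpha,k)+\frac B\beta\max(\beta,k). \tag{1}$$

This has the form of a two-group summary in [1], with real sizes. It equals $C(P,\alpha)$ below $I$, the chord on $I$, and $kC(P,\beta)/\beta$ above $I$. Hence it is at least $C(P,k)$ at every floor. If a parabola $f$ with leading coefficient $\kappa\ge0$ lies above $C(P,\cdot)$ on $I$, comparing chords gives

$$\widehat C(P,I,k)\le f(k)+\kappa|I|^2/4\qquad(k\in I). \tag{2}$$

## 2. How many bits are needed?

We give each origin its own switch, which uses the floor to select one of $n$ exits. The switch takes about $\varepsilon n^2$ edges. Every exit can then carry one bit for every destination.

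**Theorem 1 (No smaller summary).** *In each of the following classes, $\varepsilon$-summaries need at least $\frac1{40}\min\{m,\tau\sqrt{\sigma Q}\}$ bits:*

*(a) networks with all costs in $[0,1]$;*

*(b) planar networks with maximum degree four, all origins and destinations on the outer face, and costs in $[0,2m^3]$.*

> The bound applies to every encoding, whether or not it uses groups, shortcuts or piecewise linear functions.

*Proof.* Put $\gamma=3\varepsilon\le 0.3$ and

$$\sigma'=\min\Big\{\sigma,\Big\lfloor\frac m{20\tau}\Big\rfloor\Big\},\qquad n=\Big\lfloor\min\Big\{\frac16\sqrt{Q/\sigma'},\ \frac m{20\sigma'\tau}\Big\}\Big\rfloor .$$

Our assumptions give $\sigma',n\ge1$. If $\sigma'=\sigma$, then $\sigma'n\tau\ge\frac12\min\{\tau\sqrt{\sigma Q}/6,\ m/20\}$. Otherwise $\sigma'n\tau\ge\sigma'\tau\ge m/40$. It suffices to show that $\sigma'n\tau$ bits are needed.

Take any array of bits $x_{ijl}$, with $1\le i\le\sigma'$, $1\le j\le n$ and $1\le l\le\tau$. In each class we build a network with origins $s_i$, destinations $t_l$, and at most

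$$18\varepsilon\sigma'n^2+5\sigma'n\tau\le 3m/4 \tag{3}$$

edges. The unused origins go on a dead-end path attached to $s_1$, which adds at most $m/20$ edges. For each bit, one query will have exact answer $\gamma x_{ijl}$ plus a number independent of the array. As $\gamma>2\varepsilon$, a summary determines the array, and the bound follows.

**(a) Bounded costs.** Let $k_j=j/(2n)$ and $b=\lceil2\gamma n\rceil$. Join $s_i$ to a new vertex $z_{ij}$ by a chain with $2b$ edges of cost $k_j$ and $b$ edges of cost $1-k_j$. For $k\le1/2$, its charge is

$$b\,(1+k+|k-k_j|).$$

Join $z_{ij}$ to each $t_l$ by a *link* of cost $\frac12+\gamma x_{ijl}$. There are $\sigma'n(3b+\tau)$ edges, which is within (3).

Consider a simple $s_i$–$t_l$ path at floor $k_j$. It starts with a whole chain and then takes a link. The direct path through $z_{ij}$ costs

$$b(1+k_j)+\tfrac12+\gamma x_{ijl}.$$

Any other first chain adds at least $b/(2n)\ge\gamma$ to $b(1+k_j)+\frac12$. A second link adds at least $\frac12>\gamma$. The displayed value is therefore the distance.

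**(b) A planar network.** Take a grid with columns $1,\dots,K$, where $K=\sigma'n$, and rows $1,\dots,\tau$. Put $t_l$ at $(K,l)$. For $c=(i-1)n+j$, write $x(c,l)=x_{ijl}$. Horizontal edges cost $\tau$. The edge from $(c,r-1)$ to $(c,r)$ costs

$$u(c,r)=1+2\gamma c+\gamma\big(x(c,r)-x(c,r-1)\big).$$

These costs are at least one, so the floor does not affect them. Also, $u(c,r)$ is nondecreasing in $c$. The grid distance from $(c,1)$ to $t_l$ is

$$\tau(K-c)+(l-1)(1+2\gamma c)+\gamma\big(x(c,l)-x(c,1)\big). \tag{4}$$

Indeed, going up and then right attains (4). A path whose leftmost column is $c-p$ uses at least $K-c+2p$ horizontal edges, and its vertical edges cost at least $\sum_{r=2}^l u(c-p,r)$. For $p=0$ this gives (4). For $p\ge1$ the vertical saving is at most $2\gamma p(l-1)+2\gamma$, which is less than the extra horizontal cost $2p\tau$.

Now let $b=\lceil2\gamma(n+\tau)\rceil$. Below the $i$th block of $n$ columns, draw a path of $nb$ zero-cost edges starting at $s_i$. Join its vertex after $jb$ edges to $(c,1)$, where $c=(i-1)n+j$, by a *ramp* of cost

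$$m^3+\tau c+\gamma(n+\tau-j)^2+\gamma x(c,1).$$

The network belongs to class (b). It has at most $\sigma'n(b+1+2\tau)$ edges, which is within (3).

Some $s_i$–$t_l$ route costs less than $2m^3$, so a shortest route uses exactly one ramp. By (4), the best route through ramp $j$ costs

$$D_{il}+j\big(bk+2\gamma(l-1)\big)+\gamma(n+\tau-j)^2+\gamma x_{ijl},$$

where $D_{il}$ depends on neither $j$ nor the array. To read $x_{ij_0l}$, choose

$$k=2\gamma(n+\tau-j_0-l+1)/b\in[0,1].$$

Apart from terms independent of $j$ and of the array, the cost becomes $\gamma\big((j-j_0)^2+x_{ijl}\big)$. Its minimum over $j$ is $\gamma x_{ij_0l}$. □

## 3. A worked example and the load of a route

Take a chain of $h=m-\sigma-\tau$ edges with costs $1/h,2/h,\dots,1$. Attach all origins to one end and all destinations to the other by edges of cost one. Every $d_{st}$ interpolates, at the multiples of $1/h$, a parabola with leading coefficient $h/2$. It stays within $1/(8h)$ of that parabola.

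Suppose $\varepsilon\ge1/h$. If a line is within $\varepsilon$ of $d_{st}$ on an interval of length $\rho$, then $h\rho^2/16\le9\varepsilon/8$. Each pair thus needs $\Omega(\sqrt Q)$ linear pieces, and a table of separate functions needs $\Omega(\sigma\tau\sqrt Q)$.

Here the remedy is to store the common chain once. In general, the edges worth sharing change with the floor. We find them by measuring how many costs on a route lie near the current floor.

**Loads and levels.** Put $\theta=\varepsilon/11$ and $L=\log_2Q$. Let $N$ be the least power of two that is at least $L\sqrt{Q/\sigma}$. For $j\ge0$, define

$$\eta_j=\frac{2^{-j}}N,\qquad \delta_j=\frac{4^{-j}}N,\qquad \lambda_j=\frac\theta{\eta_j^2}.$$

These choices give

$$\delta_j\le\eta_j\le1,\qquad \lambda_j\delta_j^2\le\theta,\qquad \lambda_j\delta_j=\theta N. \tag{5}$$

The *load* of a path at a floor $z\in[0,1]$ is

$$\psi_j(P,z)=\sum_{e\in P,\ w(e)\le1}\frac1{|w(e)-z|+\eta_j}.$$

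Call $P$ *$j$-light at $z$* if $\psi_j(P,z)\le\lambda_j$. Its subpaths are then $j$-light at $z$ too.

For each query $(s,t,z)$, fix a simple shortest path $P$. The query's *level* is the least $j$ for which $P$ is $j$-light at $z$. Since $\psi_j\le m/\eta_j$, the level is at most $J=\lceil\log_2(11Q)\rceil$. At a level $j\ge1$, minimality gives

$$\psi_j(P,z)\ge\psi_{j-1}(P,z)>\lambda_j/4. \tag{6}$$

For the rest of this section, fix $j$ and drop it from $\eta_j,\delta_j,\lambda_j$.

**Light paths lie below parabolas.** Let $P$ be $j$-light at $z$, and let $a$ count its edges with $w(e)<z$. Each such edge adds at least $1/2$ to the load, so $0\le a\le2\lambda$. Define

$$q_{P,z}(k)=C(P,z)+a(k-z)+\tfrac12\lambda(k-z)^2+\tfrac12\theta,$$
$$p_{P,z}(k)=C(P,z)+a(k-z)+\lambda(k-z)^2+\theta .$$

We claim that

$$C(P,k)\le q_{P,z}(k)\le p_{P,z}(k)\qquad(0\le k\le1). \tag{7}$$

An edge with $w(e)>1$ contributes nothing to $C(P,k)-C(P,z)-a(k-z)$. Any other edge contributes at most

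$$\big(|k-z|-|w(e)-z|\big)_+\le\frac{(|k-z|+\eta)^2}{4(|w(e)-z|+\eta)},$$

because $(X-Y)_+\le X^2/(4Y)$ for $Y>0$. The sum is at most $\lambda(|k-z|+\eta)^2/4\le\frac12\lambda(k-z)^2+\frac12\theta$. This proves (7).

If a vertex cuts $P$ into $P_1$ and $P_2$, possibly with one part empty, then

$$p_{P,z}=q_{P_1,z}+q_{P_2,z}. \tag{8}$$

**An envelope for each pair.** Call a parabola $\lambda k^2+c_1k+c_0$ *admissible* for $(s,t)$ if $|c_1|\le4\lambda$ and it lies above $d_{st}$ on $[0,1]$. The linear coefficient of each $q_{P,z}$ lies in $[-\lambda,2\lambda]$. By (7) and (8), both of the following are admissible:

- $p_{P,z}$, for an $s$–$t$ path $P$ that is $j$-light at $z$;
- $q_{P_1,z_1}+q_{P_2,z_2}$, whenever $P_1P_2$ is an $s$–$t$ walk and each $P_i$ is $j$-light at its own floor $z_i$.

For every real $k$, let $R_{st}(k)$ be the infimum of the admissible parabolas at $k$. Then $R_{st}\ge d_{st}$ on $[0,1]$. The first item also gives

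$$R_{st}(k)\le d_{st}(k)+\theta\qquad\text{if }(s,t,k)\text{ has level }j. \tag{9}$$

The function $F(k)=R_{st}(k)-\lambda k^2$ is an infimum of lines with $c_0\ge0$ and $|c_1|\le4\lambda$. It is therefore finite and concave on the real line, and its slope drops by at most $8\lambda$ in total.

For a closed dyadic interval $I\subseteq[0,1]$, let $\Delta(I)$ be the drop in the slope of $F$ inside the open interval with the same center and three times the length. Call $I$ *bent* for $(s,t)$ if $|I|\Delta(I)>\theta$, and *straight* otherwise.

**Lemma 2 (One route serves a straight interval).** *For each pair, at most $48N$ dyadic intervals of length at most $\delta$ are bent. If $I$ is straight, $z\in I$, and $P$ is a shortest $s$–$t$ path at $z$ that is $j$-light at $z$, then*

$$p_{P,z}(k)\le R_{st}(k)+3\theta\qquad(k\in I). \tag{10}$$

*Proof.* A point lies in at most three of the tripled intervals of a given length. The values $\Delta(I)$ for intervals of length $\rho$ thus sum to at most $24\lambda$, and at most $24\lambda\rho/\theta$ of these intervals are bent. Summing over $\rho=\delta,\delta/2,\dots$ gives $48\lambda\delta/\theta=48N$.

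For (10), put $g=p_{P,z}-R_{st}$. This function is nonnegative on the real line, and $g(z)\le\theta$ because $P$ is shortest at $z$. It is a linear function minus $F$. With $y=k-z$, we obtain

$$g(k)\le g(z+y)+g(z-y)=2g(z)+\big(2F(z)-F(z+y)-F(z-y)\big).$$

The last bracket is at most $|y|\Delta(I)\le\theta$. □

## 4. Build a shared summary

A route of high level has many edges with costs near the floor, so few vertices meet all such routes. We cut the routes at these vertices and let different pairs share the parts.

**Theorem 3 (Shared shortcuts).** *For any nonnegative costs, there is a set of*

$$O\big(\tau\sqrt{\sigma Q}\,\log^2Q\big)$$

*shortcuts of the form (1) with the following property. For every origin $s$, destination $t$ and floor $k\in[0,1]$, some $s$–$t$ route of at most two shortcuts has summary charge at most $d_{st}(k)+\frac{41}{44}\varepsilon$.*

> Two shortcuts answer every query, and their total number is within logarithmic factors of $\tau\sqrt{\sigma Q}$.

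A *cell* of level $j$ is a dyadic interval of length $\delta_j$ in $[0,1]$.

Construction: run for each level $j=0,\dots,J$

```
01 For each pair, start with the cells of level j and halve
   every interval bent for that pair until all are straight.
02 In each resulting interval I, choose one floor z whose query
   has level j, if there is one. With its fixed shortest
   path P, call (P, z, I) a sample.
03 If j = 0, or I is smaller than a cell, store (P, I).
   Call all other samples shared.
04 For each cell I, choose hub vertices that meet the paths of
   all its shared samples. Cut each path at one hub on it.
05 For each cell I, hub v and origin s, store (P1, I) for one
   of the resulting s-v parts P1, if there is one.
06 Do the same for each cell, hub and destination.
```

*Proof.* We count the shortcuts and then bound the error.

**Direct shortcuts.** By Lemma 2, step 01 performs at most $48N$ halvings per pair, so it creates at most $96N$ intervals smaller than a cell. Level zero has $N$ cells. Step 03 thus stores $O(\sigma\tau N)$ shortcuts per level.

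**Few hubs suffice.** Fix $j\ge1$ and a cell $I$ with left endpoint $\alpha$. Give each edge with $w(e)\le1$ the weight

$$\omega_e=\frac8{\lambda_j(|w(e)-\alpha|+\eta_j)},$$

and give all other edges weight zero. Let $W_I$ be the total weight. For a shared sample $(P,z,I)$, (5) gives

$$|w(e)-\alpha|+\eta_j\le2(|w(e)-z|+\eta_j).$$

By (6), $P$ has weight greater than one.

Averaging shows that, in any nonempty collection of these paths, some edge lies on at least a fraction $1/W_I$ of them. Make one endpoint of that edge a hub, discard the paths it meets, and repeat. The cell has at most $\sigma\tau$ shared samples, so this uses at most $W_I(1+\ln\sigma\tau)$ hubs.

The left endpoints of cells are spaced $\delta_j\le\eta_j$ apart. Summing a harmonic series on each side of each edge cost, and using (5), gives

$$\sum_IW_I\le\frac{16m\,(1+\ln(1/\delta_j))}{\lambda_j\delta_j}=O(QL/N).$$

Each hub of a cell accounts for at most $\sigma+\tau\le2\tau$ shortcuts. One level therefore stores

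$$O\big(\sigma\tau N+\tau QL^2/N\big)=O\big(\tau\sqrt{\sigma Q}\,L\big)$$

shortcuts. There are $O(L)$ levels, which proves the count.

**Error of a direct shortcut.** Let $(s,t,k)$ have level $j$. At that level, $k$ lies in an interval $I$ that is straight for $(s,t)$ and has a sample $(P,z,I)$. By (9) and (10),

$$p_{P,z}(k)\le d_{st}(k)+4\theta. \tag{11}$$

If step 03 stored $(P,I)$, then (2), (5) and (7) bound its charge by $d_{st}(k)+\frac{17}4\theta$.

**Exchanging parts.** Otherwise $P$ was cut at a hub $v$ into $P_1$ and $P_2$. Let $P_1'$ be the part stored for $(I,v,s)$. It came from a shared sample $(P_1'P_2',z',I)$ of some pair $(s,t')$. Both $t'$ and $z'$ may differ from $t$ and $z$.

The walk $P_1P_2'$ joins $s$ to $t'$, so $q_{P_1,z}+q_{P_2',z'}$ is admissible for $(s,t')$. The cell $I$ is straight for that pair. Applying (8) and (10) to its sample gives, on $I$,

$$q_{P_1',z'}+q_{P_2',z'}\le R_{st'}+3\theta\le q_{P_1,z}+q_{P_2',z'}+3\theta .$$

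Cancelling the common term leaves $q_{P_1',z'}\le q_{P_1,z}+3\theta$. The same argument applies to the part $P_2''$ stored for $(I,v,t)$, with its sample floor $z''$. It gives $q_{P_2'',z''}\le q_{P_2,z}+3\theta$.

By (2), (5) and (7), each of the two stored shortcuts exceeds its parabola by at most $\theta/8$ on $I$. Using (8) and (11), their total charge is at most

$$p_{P,z}(k)+6\theta+\tfrac14\theta\le d_{st}(k)+\tfrac{41}4\theta=d_{st}(k)+\tfrac{41}{44}\varepsilon .\qquad\square$$

## 5. Certify routes and count bits

To answer a query, return the least summary charge $\widehat d_{st}(k)$ of a route with at most two shortcuts. Let $\widehat P$ be that route's expansion in $G$. No shortcut undercharges its path, so

$$d_{st}(k)\le C(\widehat P,k)\le\widehat d_{st}(k)\le d_{st}(k)+\varepsilon .$$

The certificate is $\varepsilon$ however many chains the route crosses. The paths themselves are needed only for expansion, and are not counted in the summary size.

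**Corollary 4 (Optimal size up to logarithms).** *For networks with costs in $[0,2m^3]$, and for each of the two classes in Theorem 1, the least worst-case number of bits in an $\varepsilon$-summary lies between*

$$\tfrac1{40}\min\{m,\tau\sqrt{\sigma Q}\}\qquad\text{and}\qquad O\big(\min\{m,\tau\sqrt{\sigma Q}\}\log^3Q\big).$$

> In the worst case, either the shared shortcuts or the network itself is a nearly optimal summary.

*Proof.* The lower bound is Theorem 1. For the upper bound, the three-part description after (1) expresses a shortcut's charge through $\alpha,\beta,C(P,\alpha)$ and $C(P,\beta)$. Round the last two values up to multiples of $\theta/4$ in that description. No charge decreases, and on $I$ each increases by at most $\theta/4$. The query error remains at most $\frac{43}{44}\varepsilon$.

A bent interval has length greater than $\theta/(8\lambda_j)$, so every stored interval is dyadic with length at least $Q^{-O(1)}$. A shortcut and its two end vertices therefore take $O(\log Q)$ bits.

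Alternatively, store $G$ with costs rounded to multiples of $\varepsilon/m$. This takes $O(m\log Q)$ bits and changes each distance by at most $\varepsilon$. Use the shorter encoding. □

For all pairs among $\tau\ge2$ terminals, take $\sigma=\tau$ in the upper bound and split the terminals into two halves in the lower bound. This gives the order $\min\{m,\tau^{3/2}\sqrt Q\}$ stated in Section 1.

**What remains.** We have not removed the logarithmic gap or bounded the construction time. Theorem 1 treats planarity and costs at most $U$ separately. Networks with both properties may have smaller summaries for some parameters.

**Related work.** The floor model and the grouped form of a shortcut come from Landers [1]. A chain's charge is a sum of one-dimensional hinge functions, for which Andoni et al. [2] prove a tight square-root dependence on the additive tolerance. That accounts for the factor $\sqrt Q$ on a single chain. Our contribution is the dependence on the numbers of origins and destinations, from both sides.

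For time-dependent networks, Foschini, Hershberger and Suri [3] approximate the distance function of one pair. Kontogiannis and Zaroliagis [4] build oracles from such functions at landmarks. Both use relative error. Geisberger and Sanders [5] reduce the space of many-to-many tables using contraction hierarchies, with an experimental evaluation. Abboud et al. [6] settle, up to logarithms, the corresponding compression problem for fixed distances in unweighted planar graphs.

Several tools are borrowed. The grid in Theorem 1(b) adapts those of Gavoille et al. [7] and Abboud and Dahlgaard [8]. Meeting long paths with few vertices follows Ullman and Yannakakis [9], answering through one hub follows two-hop labeling [10], and the greedy covering bound is due to Lovász [11]. Classifying points by the parabolas that touch a function there is a standard device in regularity theory [12].

[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. 2026.

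[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming Complexity of SVMs. arXiv:2007.03633, 2020.

[3] L. Foschini, J. Hershberger, and S. Suri. On the Complexity of Time-Dependent Shortest Paths. *Algorithmica* 68, 2014.

[4] S. Kontogiannis and C. Zaroliagis. Distance Oracles for Time-Dependent Networks. arXiv:1309.4973.

[5] R. Geisberger and P. Sanders. Engineering Time-Dependent Many-to-Many Shortest Paths Computation. ATMOS, 2010.

[6] A. Abboud, P. Gawrychowski, S. Mozes, and O. Weimann. Near-Optimal Compression for the Planar Graph Metric. SODA, 2018.

[7] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance Labeling in Graphs. *J. Algorithms* 53, 2004.

[8] A. Abboud and S. Dahlgaard. Popular Conjectures as a Barrier for Dynamic Planar Graph Algorithms. FOCS, 2016.

[9] J. D. Ullman and M. Yannakakis. High-Probability Parallel Transitive-Closure Algorithms. *SIAM J. Comput.* 20, 1991.

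[10] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and Distance Queries via 2-Hop Labels. *SIAM J. Comput.* 32, 2003.

[11] L. Lovász. On the Ratio of Optimal Integral and Fractional Covers. *Discrete Math.* 13, 1975.

[12] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.
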